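# How Many Opponents Does It Take to Avoid exp(R) Scaling in RLHF?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Bradley–Terry model, a comparison measures a reward difference well only when that difference is small. The algorithm SE-POPO of Chen et al. (2025) therefore trains against a sequence of $\lceil R\rceil$ frozen samplers, where $R$ is the reward range. We determine what can be learned against $K$ opponents, an opponent being a deterministic policy that supplies the second response. For linear rewards in high dimension, the minimax sample complexity is $e^{R/K}$ up to polynomial factors. In dimension $d$, polynomial sample complexity takes $\tilde\Theta(\min\{R,d\})$ opponents. If the learner can also request opponents of prescribed reward, the number drops to $\tilde\Theta(\min\{R,d^{1/3}\})$. In both models we give the trade-off between opponents and samples, with upper bounds that have no hidden burn-in. Finally, we construct a linear instance on which SE-POPO itself cycles for $e^{\Omega(R)}$ rounds.

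## 1 Introduction

In online Reinforcement Learning from Human Feedback (RLHF), a learner submits two responses to a prompt and is told which one is preferred. If their rewards differ by $\Delta$, the worse response wins with probability about $e^{-\Delta}$. Standard analyses consequently pay a factor $e^{\Theta(R)}$ for rewards in $[0,R]$, and Xie et al. (2024) asked whether this can be avoided.

Chen et al. (2025) proposed to climb the reward range in steps. Their algorithm SE-POPO freezes the sampler of the second response, explores against it, and then replaces it, for $\lceil R\rceil$ intervals. The rate they state is polynomial in $R$, although the last step of its proof assumes intervals of length about $de^{2R}$. More recent guarantees allow a new opponent in every round and still contain an additive term exponential in $R$ (Zhang et al., 2026; Ben Yahmed et al., 2026). Appendix A discusses related work.

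The design of SE-POPO treats opponents as a resource: each is a checkpoint or a set of reference answers. This suggests a question that the usual bounds do not address.

<p align="center"><b>How many comparisons does online RLHF need if it may use only K opponents?</b></p>

We answer it for linear rewards.

- **The exact exponent.** In high dimension, $e^{R/K}$ comparisons are necessary and sufficient, up to polynomial factors. So $\lceil R\rceil$ opponents give a fully polynomial bound, and this number can be reduced by only a logarithmic factor.
- **The role of dimension.** In general the exponent is $\min\{R,d\}/K$, up to logarithmic factors, once $K$ exceeds an arbitrarily small power of $d$.
- **A cube-root law.** If opponents of prescribed reward are available, the exponent is $\min\{R/K,\ d/K^3\}$, up to logarithmic factors. Treating the resulting quantized rewards as a misspecified linear model would call for about $\sqrt d$ opponents. The true threshold is $d^{1/3}$.
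- **A hard instance for SE-POPO.** On an instance satisfying its assumptions, SE-POPO remains $\Omega(R)$-suboptimal for $e^{\Omega(R)}$ rounds. Its exponential burn-in cannot be removed by a better analysis.

## 2 RLHF Preliminaries

Prompts are drawn i.i.d. from an unknown distribution $\rho$ on a countable set $\mathcal X$. Responses lie in a finite set $\mathcal Y$ of arbitrary size. Let $\sigma(z)=1/(1+e^{-z})$.

**Assumption 2.1** (Linear Bradley–Terry model). We have $\mathbb P(y\succ y'\mid x)=\sigma(r^\star(x,y)-r^\star(x,y'))$, where
$$r^\star(x,y)=\langle\theta^\star,\phi(x,y)\rangle\in[0,R].$$
The features $\phi(x,y)\in\mathbb R^d$ are known, $\|\phi\|\le1$, and $\|\theta^\star\|\le 2R$.

After halving the features, every such instance meets the normalization of Chen et al. with $R_{\max}=4R$.

**Opponents.** An *ordinary opponent* is a map $a:\mathcal X\to\mathcal Y$. Its *level* $t(x)=r^\star(x,a(x))$ is unknown to the learner. A *calibrated opponent* is a level function $t:\mathcal X\to\mathbb R$ that the learner chooses directly. It models reference answers of known quality, or a pass/fail grader with an adjustable bar.

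**Online feedback.** The learner may name a new opponent at any time, up to $K$ in total. Each round proceeds as follows.

1. The learner sees $x\sim\rho$, and picks any response $y$ and one of its opponents.
2. It observes a Bernoulli label with mean $\sigma(r^\star(x,y)-t(x))$, where $t$ is that opponent's level.

**Performance metric.** After $N$ rounds the learner outputs a policy $\hat\pi$, and
$$\mathrm{SubOpt}(\hat\pi)=\mathbb E_{x\sim\rho,\,y\sim\hat\pi(\cdot|x)}\Big[\max_{y'}r^\star(x,y')-r^\star(x,y)\Big].$$
Let $N_K$ be the least $N\ge1$ such that, for every feature map, some learner with $K$ ordinary opponents has $\mathbb E\,\mathrm{SubOpt}\le\epsilon$ for all $\rho$ and $\theta^\star$. Define $N_K^{\rm cal}\le N_K$ in the same way, allowing both kinds of opponent.

**Notation.** Throughout, $R\ge32$, $0<\epsilon\le1$ and $\Lambda=\log(dR/\epsilon)$. "Polynomial" means $e^{O(\Lambda)}$. The constants $c,C>0$ are absolute, and $C_h$ depends only on $h$. Tildes hide powers of $\Lambda$.

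## 3 Exploration with Few Opponents

### 3.1 The cause of exp(R/K) scaling

Consider a block of many responses with nearly orthogonal features. If $\theta^\star$ points at one of them, that response, the *needle*, has high reward. The others stay in a band of some width $w$. An opponent inside the band can locate the needle from these small differences. An opponent far outside it sees nearly constant labels. Hiding the needle from $N$ guesses costs about $(R/w)^2\log N$ dimensions.

Now stack more than $K$ blocks at different levels. Some block contains no opponent, and its distance from the other blocks can be about $R/K$. This gives $e^{R/K}$.

The dimension needed depends on the kind of opponent. Calibrated opponents can be spaced evenly, which forces $w\lesssim R/K$ and hence $d\approx K^3\log N$. With ordinary opponents the learner sees only the order of distant levels. The other blocks can then be pushed aside to leave $w\approx R$, so $d\approx K\log N$ is enough. Our upper bounds show that both constructions are nearly the worst possible.

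### 3.2 Algorithm Design

We design routines for one prompt with nearly exact answers, and then transfer them to RLHF.

A *query problem* consists of a finite set $Y$, known features $z(y)$ in the unit ball of $\mathbb R^d$, and a reward $r(y)=\langle\theta,z(y)\rangle$ with $\|\theta\|\le B$, where $B\ge1$. A routine names opponents and queries responses against them. Fix a window $L\ge2$ and a precision $\eta\le1/4$, and let $\mathrm{clip}_L$ be the projection onto $[-L,L]$. An answer for $y$ against level $t$ is *valid* if it is within $\eta$ of $\mathrm{clip}_L(r(y)-t)$.

A routine has *accuracy* $\epsilon$ and *failure probability* $\delta$ if it returns an $\epsilon$-optimal response with probability at least $1-\delta$, however valid answers are chosen from the past. It halts with an arbitrary output if it exceeds its budget or finds the answers inconsistent. By padding with unused opponents, we fix the kind of its $k$-th opponent in advance.

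**Lemma 3.1** (Query-to-label reduction). *Suppose a routine with $K$ opponents and $Q$ queries has accuracy $\epsilon/2$ and failure probability $\epsilon/(4R)$ whenever $B=2R$ and $r\in[0,R]$. Then a learner with $K$ opponents of the same kinds achieves $\mathbb E\,\mathrm{SubOpt}\le\epsilon$ in*
$$e^{L}\cdot\mathrm{poly}(d,R,L,K,Q,1/\eta,1/\epsilon)$$
*rounds.*

This learner has the same outer structure as SE-POPO. It runs $K$ intervals, and its frozen sampler in interval $k$ is the uniform mixture of its first $k$ opponents.

**The ledger.** Call an answer $o$ *unsaturated* if $|o|<L-\eta$. A valid unsaturated answer is within $\eta$ of the true difference. A valid saturated answer shows that the difference has the sign of $o$ and magnitude at least $L-2\eta$.

Our routines keep a *ledger* of differences $v=z(y)-z(a)$ with their unsaturated answers. Put
$$V=B^{-2}I+\eta^{-2}\sum_{v\in\text{ledger}}vv^\top .$$
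A vector $v$ is *new* if $\|v\|_{V^{-1}}>\eta$. Only new differences are entered.

A set $F\subseteq Y$ is *$q$-flat* if there are vectors $z_0,v_1,\dots,v_q$, with $\|z_0\|\le1$ and $\|v_i\|\le2$, such that every $y\in F$ satisfies
$$z(y)=z_0+\sum_{i=1}^q c_i(y)v_i+e(y),\qquad \|c(y)\|\le1,\quad \|e(y)\|_{V^{-1}}\le\eta. \tag{1}$$
Thus only $q$ directions within $F$ remain unmeasured. Subsets of $q$-flat sets are $q$-flat.

> **Algorithm 1: FLATTEN$(q)$**
>
> Replace $Y$ by a maximal subset with $(\eta/B)$-separated features. Then repeat:
> 1. Set $U=Y$. While $U$ is nonempty and has a $q$-flat subset of size at least $|U|/(12B)$, remove that subset.
> 2. If $U$ is empty, return the sets just removed.
> 3. Name a uniformly random $a\in U$ as an opponent.
> 4. For $\lceil24B(q+1)\rceil$ steps, query a uniformly random $y\in U$ against $a$. Enter $z(y)-z(a)$ if it is new and the answer is unsaturated.

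The idea is that a random opponent is close in reward to a $1/O(B)$ fraction of $U$. If no such fraction is $q$-flat, this single opponent reveals more than $q$ directions.

**Lemma 3.2** (Flattening). *Let $0\le q\le d$, and let $B,1/\eta,1/\delta$ be at most polynomial. FLATTEN uses $O(\Lambda d/(q+1)+\Lambda)$ ordinary opponents and polynomially many queries. With probability $1-\delta$, after discarding redundant responses, it yields polynomially many sets $F$ with the following properties, where $\xi=O(\eta\sqrt{d\log(2B/\eta)})$ and $\xi\ge2\eta$.*

1. *Their union contains a $3\xi$-optimal response.*
2. *On each $F$, the reward is within $\xi$ of the reward $\tilde r_F$ of a query problem with dimension $q+2$ and norm bound $7B\sqrt{q+1}$.*
3. *Each $F$ has size $e^{O((q+1)\Lambda)}$, and is a singleton if $q=0$.*

About $\sqrt q$ calibrated opponents can then serve all these sets at once. Balancing $d/q$ against $\sqrt q$ gives $d^{1/3}$.

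### 3.3 Theoretical Guarantees

**Theorem 3.3** (Exact exponent). *For all $d,K\ge1$,*
$$N_K\le e^{R/K}(dR/\epsilon)^{C}.$$
*If $d\ge9R^3$, then $N_K\ge c\,e^{R/K}/K$.*

**Theorem 3.4** (Ordinary opponents). *For all $d,K\ge1$,*
$$\log N_K\ \ge\ \frac cK\min\Big\{\frac{R}{\log 2K},\,d\Big\}-C .$$
*For every integer $h\ge1$ and every $K\ge C_h\Lambda^{h+1}d^{1/h}$,*
$$\log N_K\ \le\ \frac1K\min\{R,\ C_h\Lambda^2d\}+C_h\Lambda .$$
*Moreover, $N_K$ is polynomial whenever $K\ge C\Lambda d$.*

**Theorem 3.5** (Calibrated opponents). *For all $d,K\ge1$,*
$$\log N_K^{\rm cal}\ \ge\ c\min\Big\{\frac RK,\frac d{K^3}\Big\}-C .$$
*For every $K\ge C\Lambda$,*
$$\log N_K^{\rm cal}\ \le\ \min\Big\{\frac RK,\frac{C\Lambda^4d}{K^3}\Big\}+C\Lambda .$$

Polynomial sample complexity therefore takes $\tilde\Theta(\min\{R,d\})$ ordinary opponents, or $\tilde\Theta(\min\{R,d^{1/3}\})$ opponents with calibration.

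The samplers of SE-POPO are mixtures of many policies, so they need a separate argument. We recall the algorithm. Given a finite reward class $\mathcal R$, let $\pi(r)\propto\pi_{\rm ref}\,e^{r/\beta}$. Each of $K$ intervals has $T$ rounds. Round $t$ compares a draw from $\pi_t$ with a draw from the sampler, where $\pi_1=\pi_{\rm ref}$, $\pi_{t+1}=\pi(r_{t+1})$, and
$$r_{t+1}\in\arg\max_{r\in\mathcal R}\Big\{-\ell(r)+\alpha\,G(r)\,\mathbf 1\{\ell(r)\le\min_{\mathcal R}\ell+\gamma\}\Big\}. \tag{2}$$
Here $\ell$ is the negative log-likelihood of the data, and $G(r)$ is the win rate of $\pi(r)$ against the sampler under $r$. The first sampler is $\pi_{\rm ref}$. The uniform mixture of $\pi_1,\dots,\pi_T$ becomes the next sampler or the final output.

**Theorem 3.6** (SE-POPO cycles). *For all large $R$, there is a linear class satisfying the assumptions of Chen et al. with $R_{\max}=R$, $d\le3R$, $\log|\mathcal R|\le R$ and $\mathrm{KL}(\pi^\star\|\pi_{\rm ref})\le R$, for which the following holds. Let*
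$$0<\beta\le1/8,\qquad T\ge2,\qquad KT\le e^{R/90},\qquad \alpha,\gamma\ge e^{-R/90}.$$
*Then for some $r^\star\in\mathcal R$, the output of SE-POPO has $\mathrm{SubOpt}\ge R/30$ with probability $1-o(1)$ as $R\to\infty$.*

These ranges include the tuning of Chen et al. for fixed confidence and $2d\le T\le e^{R/90}/K$. The polynomial bound in their Theorem 3.5 can therefore hold only after an exponential burn-in.

**Remark 3.7.** The lower bounds for ordinary opponents use only that second responses come from at most $K$ blocks. Whenever the bounds are nontrivial, the blocks are more than one unit apart. So they also cover stochastic samplers, updated arbitrarily often, if the true rewards of all second responses lie in $K$ intervals of length one.

## 4 Limitation & Conclusion

We have determined the trade-off between opponents and comparisons for linear rewards, and shown that calibration replaces $d$ by $d^{1/3}$ in the number of opponents needed.

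Our results are statistical. The routines are not computationally efficient, and we have not optimized the polynomial factors. The $d/K$ upper bound requires $K\ge C_h\Lambda^{h+1}d^{1/h}$ for some fixed $h$. A mixture is charged for each of its components, so we do not lower bound the number of updates of an unrestricted stochastic sampler.

## A Related Works

**The reward range in RLHF.** The idea of a sequence of frozen samplers comes from Chen et al. (2025). Di et al. (2025) remove the exponential factor from the leading term of linear dueling regret. Zhang et al. (2026) and Ben Yahmed et al. (2026) treat general reward classes. Their linear bounds are $\tilde O(d\sqrt{RT}+\kappa^2d^2R^2)$ and $\tilde O(d\sqrt T+\kappa d^3)$, respectively, with $\kappa=e^{\Theta(R)}$. These bounds concern cumulative regret and place no limit on opponents. Kim et al. (2026) bound the number of on-policy iterations under coverage conditions. We know of no earlier matching bounds in terms of the number of opponents.

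**Logistic bandits and misspecification.** Learning against one fixed opponent is a logistic bandit problem. Dong et al. (2019) show that exponentially many candidate needles make that problem hard, and a single block of our construction follows their idea. The $\sqrt d$ amplification of uniform errors, with lower bounds from nearly orthogonal vectors and upper bounds from optimal design, is due to Du et al. (2020) and Lattimore et al. (2020). Flattening is what allows us to use fewer than $\sqrt d$ levels.

**Comparison queries and other tools.** Kane et al. (2017) and Cohen-Addad et al. (2025) use comparisons among random points to infer linear structure. They count queries rather than opponents. Lemma B.1 is the determinant argument of Abbasi-Yadkori et al. (2011), and Lemma B.4 is the tensor-power argument of Barvinok (2014). The Hellinger bound for maximum likelihood in Appendix G is standard.

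## B Supporting Lemmas

These lemmas are proved in Appendix I.

**Lemma B.1** (Ledger). *The ledger has at most $D=O(d\log(2B/\eta))$ entries. Suppose the answers are valid, and $\hat\theta$ has norm at most $B$ and matches every entry to within $\eta$. Then every vector $e$ that is not new satisfies*
$$|\langle\theta-\hat\theta,e\rangle|\le\xi:=2\eta\sqrt{D+1}.$$

We write $\hat r(y)=\langle\hat\theta,z(y)\rangle$ for any such $\hat\theta$. One exists because $\theta$ qualifies.

**Lemma B.2** (Codes). *For $k\ge1$ and $0<\nu<1$, there are $M=\lfloor e^{k\nu^2/4}\rfloor$ unit vectors in $\mathbb R^k$ with pairwise inner products in $[-\nu,\nu]$.*

A *ladder* with separation $\Gamma$ and gap $g$ has one prompt and responses $(i,j)\in[m]\times[M]$, where $i$ is the *block*. It has one reward $r_{s,u}$ for each $(s,u)\in[m]\times[M]$, with the following properties.

- (a) The needle $(s,u)$ exceeds every other response by at least $g$.
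- (b) The reward is constant on each block $i\ne s$.
- (c) Apart from the needle, each response exceeds all responses in lower blocks by at least $\Gamma$.

The ladder is *rigid* if there are also levels $b_i$, at least $4\Gamma$ apart and independent of $(s,u)$, such that each block $i\ne s$ has reward $b_i$ and block $s$, apart from the needle, lies within $\Gamma$ of $b_s$.

**Lemma B.3** (Ladders). *For uniformly random $(s,u)$, every learner with $K$ ordinary opponents and $N$ rounds satisfies*
$$\mathbb E\,\mathrm{SubOpt}\ge g\Big(1-\frac Km-\frac{N+1}{mM}-Ne^{-\Gamma}\Big). \tag{3}$$
*On a rigid ladder this also holds with calibrated opponents. In particular, if $m\ge2K$ and $g\ge8$, then expected suboptimality at most $1$ with $N\ge1$ requires $N>\min\{M,e^\Gamma\}/8$.*

**Lemma B.4** (Core sets). *Let $F\subset\mathbb R^n$ be finite and let $p\ge1$ be an integer. There is $S\subseteq F$ with $|S|\le n^{2p}$ such that every linear $f$ satisfies*
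$$\max_F|f|\le\sqrt{e(1+n/p)}\,\max_S|f|.$$

In the upper bounds below we describe routines with accuracy $\epsilon$ and any inverse-polynomial failure probability. We then apply Lemma 3.1 to the routine with accuracy $\epsilon/2$. In the lower bounds, unused coordinates are set to zero.

## C Proof of Theorem 3.3

**Upper bound.** We may assume $K\le R$, since otherwise $\lfloor R\rfloor$ opponents already give a polynomial bound. Set $L=R/K+2$, name an arbitrary response as the first opponent, and proceed as follows.

1. While some $y$ has $z(y)-z(a)$ new for every opponent $a$, query $y$ against all opponents. If some answer is unsaturated, enter one such difference. Otherwise name $y$ as an opponent.
2. Assign each $y$ to an opponent $a$ for which $z(y)-z(a)$ is not new. Choose a maximizer of $\hat r$ in each class, and call these responses *finalists*.
3. Compare the opponents to find the highest one, $a$, and query all finalists against it. If some answer is at least $L-\eta$, name that finalist as an opponent and repeat this step. Otherwise output the response with the largest answer, including $a$ with answer $0$.

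Any two opponents differ in reward by at least $L-2\eta>R/K$. So there are at most $K$ of them, and valid answers order them correctly. Each iteration of step 1 adds a ledger entry or an opponent. Hence the number of queries is polynomial in $D$ and $K$.

By Lemma B.1, $r-\hat r$ varies by at most $2\xi$ on each class. Some finalist is therefore $2\xi$-optimal.

When step 3 ends, no finalist exceeds $a$ by $L$ or more. A finalist $y$ with answer $o$ thus has $r(y)-r(a)\le o+\eta$. The largest answer is nonnegative and unsaturated, so it is accurate to within $\eta$. The output is therefore $(2\xi+2\eta)$-optimal.

An inverse-polynomial $\eta$ gives accuracy $\epsilon$. Lemma 3.1 completes the upper bound.

**A ladder with fixed levels.** Take $w>0$ and levels $b_1<\dots<b_m$ in $[w,R-w]$. Take $v_1,\dots,v_M\in\mathbb R^k$ from Lemma B.2 with $\nu=w/R$. With $\mathbf e_i$ the standard basis of $\mathbb R^m$, define in dimension $1+mk$
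$$\phi(i,j)=\tfrac1{\sqrt2}\big(b_i/R,\ \mathbf e_i\otimes v_j\big),\qquad
\theta_{s,u}=\sqrt2\,\big(R,\ (R-b_s)\,\mathbf e_s\otimes v_u\big). \tag{4}$$
Then
$$r_{s,u}(i,j)=b_i+\mathbf 1\{i=s\}(R-b_s)\langle v_u,v_j\rangle .$$
The needle has reward $R$, and the rest of block $s$ is within $w$ of $b_s$. Assumption 2.1 holds.

**Lower bound.** The claim is trivial if $R/K\le12$. Otherwise use (4) with
$$m=K+1,\quad w=1,\quad \Delta=\frac{R-2-4m}{K},\quad b_i=1+(i-1)\Delta,\quad k=\Big\lceil\frac{4R^3}K\Big\rceil .$$
The dimension is at most $9R^3$. This ladder has $g=4m$, separation $\Gamma=\Delta-1\ge R/K-11$, and $M\ge\lfloor e^{R/K}\rfloor\ge e^\Gamma$.

If $1\le N\le e^\Gamma/(4m)$, each of the last two terms in (3) is at most $1/(4m)$. Then $\mathbb E\,\mathrm{SubOpt}\ge 2>\epsilon$. Hence $N_K\ge e^{R/K-11}/(8K)$. ∎

## D Proof of Theorem 3.4

**Lower bound.** Choose $m=2^n\in[2K,4K)$, and put
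$$A=\frac{R}{2(n+3)},\qquad k=\lfloor d/m\rfloor-2 .$$
The claim is trivial if $A<4$ or $k<1$. Otherwise take $M=\lfloor e^{k/64}\rfloor$ vectors from Lemma B.2 with $\nu=1/4$, and set
$$r_{s,u}(i,j)=A\Big[\frac im+2\cdot\mathbf 1\{i>s\}+\mathbf 1\{i=s\}\big(1+4\langle v_u,v_j\rangle\big)\Big].$$
In units of $A$, a block $i<s$ has reward $i/m$ and a block $i>s$ has reward $i/m+2$. The needle has reward $s/m+5$, and the rest of its block lies in $[s/m,\ s/m+2]$. So this is a ladder with $\Gamma=A/m$ and $g=2A\ge8$. All rewards lie in $[0,6A]\subseteq[0,R]$.

It remains to check the norms. Let $\psi(i)\in\{0,1\}^{2m-1}$ indicate the $n+1$ dyadic intervals containing $i$. The set $\{i:i>s\}$ is a disjoint union of at most $n$ dyadic intervals. Let $\chi_s$ equal $2$ on those intervals, $1$ on $\{s\}$, and $0$ elsewhere. Then $r_{s,u}(i,j)$ is the inner product of
$$\big(i/m,\ \psi(i),\ \mathbf e_i\otimes v_j\big)\quad\text{and}\quad A\big(1,\ \chi_s,\ 4\,\mathbf e_s\otimes v_u\big).$$
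These vectors have dimension $m(k+2)\le d$. Their squared norms are at most $n+3$ and $6(n+3)A^2$. After scaling the features into the unit ball, the parameter has norm at most $\sqrt6A(n+3)\le2R$.

Lemma B.3 gives $N_K>\min\{M,e^{A/m}\}/8$, which is the claimed bound.

**An elimination step.** Let $L=2$. Suppose we have an *inner* routine for dimension $q+2$ with accuracy $\epsilon/4$, precision $\eta'$, $K'$ opponents and $Q'$ queries. Choose $\eta$ so that $\eta+2\xi\le\eta'$ and $\xi\le\epsilon/20$. Run FLATTEN$(q)$ and declare all its sets live. Repeat the following until no set is live.

1. Pick a live set $F$ uniformly at random and run the inner routine on it. Let $a$ be its output.
2. Name $a$ as an opponent, and query every response of every live set against it.
3. Delete each live set whose answers are all at most $\epsilon/2$.

Output the last $a$.

Clipping is 1-Lipschitz, so answers inside $F$ are valid for $\tilde r_F$ at precision $\eta+2\xi$. When the inner routine succeeds, we therefore have
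$$r(a)\ge\max_Fr-\epsilon/4-2\xi .$$
Since $\epsilon/4+2\xi+\eta\le\epsilon/2$, every set whose maximum is at most that of $F$ is deleted. With probability at least $1/2$, this removes at least half of the live sets. So $O(\Lambda)$ repetitions suffice, except with inverse-polynomial probability. A union bound covers the failures of the inner routine.

A surviving set has maximum above $r(a)+\epsilon/2-\eta$. Hence the rewards of successive outputs $a$ do not decrease. A deleted set has maximum at most $r(a)+\epsilon/2+\eta$. The final error is thus at most $\epsilon/2+\eta+3\xi\le\epsilon$. The cost is
$$O\Big(\frac{\Lambda d}{q+1}+\Lambda(K'+1)\Big)\ \text{opponents},\qquad e^{O((q+1)\Lambda)}+O(\Lambda Q')\ \text{queries}. \tag{5}$$

**Recursion.** Let $\mathsf S_1$ be this routine with $q=0$. Its sets are singletons, so no inner routine is needed. It uses $O(\Lambda d)$ opponents and polynomially many queries. This proves the last claim of the theorem.

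For $h\ge2$, let $\mathsf S_h$ use $q=\lfloor d^{1-1/h}\rfloor$ and the inner routine $\mathsf S_{h-1}$. At each level, the norm bound, inverse precision and inverse failure probability change only polynomially. For fixed $h$ they all remain polynomial. Since $(q+2)^{1/(h-1)}\le3d^{1/h}$, induction on (5) shows that $\mathsf S_h$ uses $O_h(\Lambda^hd^{1/h})$ opponents and $e^{O_h(d\Lambda)}$ queries.

**Finishing up.** Apply the elimination step once more, with inner routine $\mathsf S_h$ and $q=\lceil C_h'\Lambda d/K\rceil$. Choose $C'_h$ large, and then $C_h$ large. The assumption on $K$ gives $q\le d$, and (5) gives at most
$$K/2+O_h(\Lambda^{h+1}d^{1/h})\le K$$
opponents. The number of queries is $e^{O_h((q+1)\Lambda)}$.

Lemma 3.1 yields $\log N_K=O_h(\Lambda+\Lambda^2d/K)$. Theorem 3.3 supplies the other term of the minimum. ∎

## E Proof of Theorem 3.5

**Lower bound.** Use (4) with
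$$m=2K,\qquad w=\Gamma=\frac R{16K},\qquad b_i=4\Gamma i,\qquad k=\Big\lfloor\frac{d-1}m\Big\rfloor .$$
The claim is trivial if $k=0$. Otherwise, since $b_m=R/2$, this is a rigid ladder with $g=R/4\ge8$ and $M=\lfloor e^{k/(1024K^2)}\rfloor$. Lemma B.3 gives the bound.

**Upper bound.** Let $L=2$, fix integers $1\le p,q\le d$, and put $\tau=\sqrt{e(1+(q+2)/p)}$. Choose $\eta$ so that $\xi\le\epsilon/(128\tau)$. Run FLATTEN$(q)$ and declare all responses in its sets live.

We maintain a known interval $J$ containing the rewards of all live responses, and we never delete the best live response. Initially $J=[0,R]$. While the length $\Delta$ of $J$ exceeds $\epsilon/2$, we halve it as follows.

*Measuring.* Put $m=\lceil32\tau\rceil$ and $t_i=\min J+i\Delta/m$. Name calibrated opponents at $t_1,\dots,t_m$. For each set $F$, apply Lemma B.4 to the $(q+2)$-dimensional features of its live responses, obtaining a core set $S_F$. Query every core response against all $m$ opponents.

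Let $\bar r(y)$ be the highest of these levels with a nonnegative answer, or $t_0$ if there is none. Validity gives $|\bar r-r|\le\Delta/m+\eta$ on $S_F$.

*Fitting.* For each $F$, choose a linear function $f$ of its features with $|f-\bar r|\le\Delta/m+\eta+\xi$ on $S_F$. One exists because $\tilde r_F$ qualifies. Applying Lemma B.4 to $f-\tilde r_F$ shows that every live response satisfies
$$|f-r|\le2\tau\Big(\frac\Delta m+\eta+\xi\Big)+\xi\le\frac\Delta{16}+4\tau\xi\le\frac\Delta8 .$$

*Eliminating.* Let $f^\star$ be the largest fitted value over all live responses in all sets. Keep those with $f\ge f^\star-\Delta/4$. The best live response survives. All survivors have rewards in $[f^\star-3\Delta/8,\ f^\star+\Delta/8]$, which becomes the new $J$.

**Finishing up.** After $O(\Lambda)$ halvings, every live response has error at most $\epsilon/2+3\xi\le\epsilon$. The routine uses $e^{O(p\Lambda)}$ queries and
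$$O\Big(\Lambda\big(d/q+\sqrt{1+q/p}\big)\Big)$$
opponents.

With $q=\lceil d^{2/3}p^{1/3}\rceil$, the number of opponents is at most $C_0\Lambda(d/p)^{1/3}$ for an absolute constant $C_0$. For $K\ge C_0\Lambda$, take $p=\lceil d(C_0\Lambda/K)^3\rceil\le d$. Lemma 3.1 gives
$$\log N_K^{\rm cal}=O(p\Lambda)=O(\Lambda+\Lambda^4d/K^3).$$
Theorem 3.3 supplies the other term of the minimum. ∎

## F Proof of Theorem 3.6

**The instance.** Let $A=R/30$, $M=\lfloor e^A\rfloor$ and $N=KT\le e^{A/3}$. Take $v_1,\dots,v_M\in\mathbb R^{\lceil64A\rceil}$ from Lemma B.2 with $\nu=1/4$. There is one prompt. The responses are *bad*, *safe*, and the *risky* responses $j\in[M]$. The class $\mathcal R$ consists of the following rewards.

| | bad | risky $j$ | safe |
|---|---|---|---|
| $r^{(0)}$ | $0$ | $6A$ | $13A$ |
| $r^{(u)}$, $u\in[M]$ | $0$ | $2A+4A\langle v_u,v_j\rangle$ | $4A$ |

Under $r^{(u)}$, response $u$ has reward $6A$ and the other risky responses lie in $[A,3A]$.

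These rewards are linear. Give bad, safe and risky $j$ the features $0$, $\frac12(1,0,0)$ and $\frac12(0,1,v_j)$. Use the parameters $2A(13,6,0)$ and $2A(4,2,4v_u)$. Features and their differences have norm at most $1$, and the parameters have norm at most $R$.

Let $\pi_{\rm ref}$ put mass $e^{-8A}$ on each response other than bad. Then $\mathrm{KL}(\pi^\star\|\pi_{\rm ref})\le 8A$, and $\pi_{\rm ref}$ has mass at most $2e^{-7A}$ outside its mode. Under each $r\in\mathcal R$ the best response leads by at least $2A$. So $\pi(r)$ has mass at most $e^{8A-2A/\beta}\le e^{-8A}$ outside that response.

**An idealized run.** Modify the sampling so that every draw from $\pi_{\rm ref}$ or from some $\pi(r)$ returns its mode. A mixture first draws its component. Let labels follow the order bad $\prec$ risky $\prec$ safe, with a fair coin within a type. Objective (2) is unchanged.

We show by induction that (2) always selects $r^{(0)}$ in odd intervals and never selects it in even intervals. The argument applies whether or not data are kept between intervals.

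While the claim holds, two risky responses never meet. In odd intervals the first response is bad or safe, and in even intervals the second response is. Identical responses contribute equally to every likelihood. The remaining observations are risky over bad, safe over risky, and safe over bad. Their margins are $6A,7A,13A$ under $r^{(0)}$, and at most $6A,3A,4A$ under any $r^{(u)}$. Hence $r^{(0)}$ minimizes $\ell$.

*Odd intervals.* The sampler is a mixture of $\pi_{\rm ref}$ and policies $\pi(r^{(u)})$ with $u\ge1$. Its mass on safe is at most $e^{-8A}$. Each $r^{(u)}$ takes values in $[0,6A]$, so for large $A$,
$$1-G(r^{(0)})\le e^{-7A}+2e^{-8A}<\sigma(-6A)\le1-G(r^{(u)}).$$
Thus $r^{(0)}$ uniquely maximizes (2).

*Even intervals.* The sampler is $\frac1T\pi_{\rm ref}+(1-\frac1T)\pi(r^{(0)})$. Its mass on safe is at least $\frac12(1-e^{-8A})$, and its mass on each risky response is at most $e^{-8A}$. For large $A$, this gives $G(r^{(0)})\le0.8$ and $G(r^{(u)})\ge0.9$.

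Since $N<M$, some $u$ has not appeared in the data. Under $r^{(u)}$, every observation between distinct responses has margin at least $A$. Therefore
$$\ell(r^{(u)})-\ell(r^{(0)})\le Ne^{-A}\le e^{-2A/3}<\min\{\gamma,\alpha/10\}.$$
So $r^{(u)}$ has a larger objective than $r^{(0)}$. This completes the induction.

**Finishing up.** Let $r^\star=r^{(u)}$ for a uniformly random $u\in[M]$. The idealized run is independent of $u$. The true run can be coupled to agree with it until a draw misses its mode, response $u$ appears, or a label reverses a margin of at least $A$. The total probability of these events is at most
$$4Ne^{-7A}+N/M+Ne^{-A}=o(1).$$
The idealized output has expected mass at most $1/M$ on $u$. Hence, with probability $1-o(1)$, the true output has mass at most $1/2$ on $u$, and its suboptimality is at least $A$. Some fixed $u$ attains this probability. ∎

## G Proof of Lemma 3.1

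**The learner.** Run one copy of the routine for each prompt $x$, with $z(y)=\phi(x,y)$. Divide time into $K$ intervals of $Q$ slots.

At the start of interval $k$, every copy names its $k$-th opponent. Together these define the learner's $k$-th opponent. In each slot every copy submits its next query, with response $y(x)$. Copies that have halted, or are waiting to name their next opponent, make arbitrary choices. Random choices use a fresh seed at each step, shared by all copies. Thus no answer depends on future randomness.

In each slot, collect $n$ labels using the response $y(x)$ and a uniformly random opponent $j\le k$. Let $\mu_\theta(x,j)$ be the reward of $y(x)$ minus the level of opponent $j$, computed under $\theta$. It is 2-Lipschitz in $\theta$.

Let $\Theta$ be a $\zeta$-net of the ball of radius $2R$, with $\log|\Theta|\le d\log(6R/\zeta)$. Compute the maximum likelihood estimate $\hat\theta\in\Theta$ from these $n$ labels. Answer each copy's query against its chosen opponent $j$ with $\mathrm{clip}_L(\mu_{\hat\theta}(x,j))$.

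**Estimation error.** Condition on the past, and take $\theta_0\in\Theta$ within $\zeta$ of $\theta^\star$. Except with probability $n\zeta$, the slot's labels can be coupled to equal labels generated by $\theta_0$. Define
$$H^2(a,b)=\big(\sqrt{\sigma(a)}-\sqrt{\sigma(b)}\big)^2+\big(\sqrt{\sigma(-a)}-\sqrt{\sigma(-b)}\big)^2 .$$
Under $\theta_0$, the square root of the likelihood ratio of $\theta$ to $\theta_0$ has expectation $(1-\frac12\mathbb E_{x,j}H^2(\mu_\theta,\mu_{\theta_0}))^n$. This ratio is at least $1$ at $\hat\theta$. Markov's inequality and a union bound give, with probability $1-\delta$,
$$\mathbb E_{x,j}H^2(\mu_{\hat\theta},\mu_{\theta_0})\le\frac{2\log(|\Theta|/\delta)}n .$$

**From likelihood to answers.** The increasing function $f(a)=\sqrt{\sigma(a)}-\sqrt{\sigma(-a)}$ satisfies
$$f'(a)\ge\tfrac12\sqrt{\sigma(a)\sigma(-a)}\ge\tfrac14e^{-|a|/2},\qquad |f(a)-f(b)|^2\le2H^2(a,b).$$
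Hence $|\mathrm{clip}_L(a)-\mathrm{clip}_L(b)|^2\le32e^LH^2(a,b)$.

Let $\zeta\le\eta/4$. By Markov's inequality and a union bound over $j$, the copy of an independent prompt $x\sim\rho$ receives an invalid answer in this slot with probability at most
$$\delta+n\zeta+\frac{256\,Ke^L\log(|\Theta|/\delta)}{n\eta^2}.$$
Take $\delta=\epsilon/(12RKQ)$ and $\zeta=\min\{\eta/4,\delta/n\}$. Some $n=e^L\,\mathrm{poly}(d,R,L,K,Q,1/\eta,1/\epsilon)$ makes this probability at most $3\delta$.

Over all $KQ$ slots, that copy receives an invalid answer with probability at most $\epsilon/(4R)$. It fails with all answers valid with probability at most $\epsilon/(4R)$. The policy formed by the copies' outputs therefore has expected suboptimality at most $\epsilon/2+R\cdot\epsilon/(2R)=\epsilon$. ∎

## H Proof of Lemma 3.2

The initial thinning loses at most $\eta$ in reward and leaves $\log|Y|\le d\log(3B/\eta)$. Each execution of step 1 removes at most $1+12B\log|Y|$ sets, which is polynomial.

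**Few entries explain only a flat set.** Suppose $V'$ is obtained from $V$ by entering $v_1,\dots,v_j$, where $j\le q$. We claim that for every $a$, the set
$$\{y:\|z(y)-z(a)\|_{V'^{-1}}\le\eta\} \tag{6}$$
is $q$-flat with respect to $V$.

Put $v=z(y)-z(a)$ and $u=V'^{-1}v$. Let $e=Vu$ and $c_i=\langle v_i,u\rangle/\eta^2$. Then $v=e+\sum_ic_iv_i$, and
$$\|e\|_{V^{-1}}^2+\eta^2\|c\|^2=u^\top V'u=\|v\|^2_{V'^{-1}}\le\eta^2 .$$
This is (1) with $z_0=z(a)$.

**Progress per opponent.** Consider an iteration that reaches step 3. Divide $[-B,B]$ into at most $3B$ intervals of length at most $1$. Intervals containing the rewards of less than a $1/(6B)$ fraction of $U$ together account for at most half of $U$. So with probability at least $1/2$, at least a $1/(6B)$ fraction of $U$ has reward within $1$ of $r(a)$. These responses give unsaturated answers.

Condition on such an $a$. As long as at most $q$ entries have been made in this iteration, the responses whose differences are not new form a set (6). Since step 1 has stopped, this set contains less than a $1/(12B)$ fraction of $U$. Each query therefore makes an entry with conditional probability at least $1/(12B)$.

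The expected time to make $q+1$ entries is at most $12B(q+1)$. By Markov's inequality, step 4 makes them with probability at least $1/2$.

Thus each opponent adds at least $q+1$ entries with conditional probability at least $1/4$. By Lemma B.1, this can happen at most $D/(q+1)$ times. A Chernoff bound shows that, with probability $1-\delta$, the routine stops within $O(D/(q+1)+\log(2/\delta))$ iterations.

**The reduced problems.** On a returned set $F$, put $w_0=\langle\theta-\hat\theta,z_0\rangle$ and $w_i=\langle\theta-\hat\theta,v_i\rangle$. By (1) and Lemma B.1, the reward is within $\xi$ of
$$\tilde r_F(y)=\hat r(y)+w_0+\sum_{i=1}^qw_ic_i(y).$$
This function is linear in the known features $(\hat r(y)/B,\ 1,\ c(y))/\sqrt3$, which have norm at most $1$. Since $|w_0|\le2B$ and $|w_i|\le4B$, its parameter has norm at most $B'=7B\sqrt{q+1}$.

Keep a maximal subset of $F$ whose new features are $(\eta/B')$-separated. It has at most $(3B'/\eta)^{q+2}$ elements. If $q=0$, keep only a maximizer of $\hat r$ instead. Either choice loses at most $\eta+2\xi$. The total loss is at most $2\eta+2\xi\le3\xi$. ∎

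## I Proof of Auxiliary Lemmas

### I.1 Proof of Lemma B.1

Each entry multiplies $\det V$ by $1+\|v\|^2_{V^{-1}}/\eta^2>2$. After $n$ entries, bounding the determinant by the trace gives
$$2^n\le\big(1+4nB^2/(d\eta^2)\big)^d .$$
Hence $n=O(d\log(2B/\eta))$. Also $\|\theta-\hat\theta\|_V^2\le4+4D$, and Cauchy–Schwarz gives the second claim. ∎

### I.2 Proof of Lemma B.2

Draw the vectors independently and uniformly from $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality, some pair violates the bound with probability at most $M(M-1)e^{-k\nu^2/2}<1$. ∎

### I.3 Proof of Lemma B.3

We define dummy labels that do not depend on $(s,u)$.

- In the ordinary case, the higher block wins, with a fair coin inside a block. An opponent *guards* its own block.
- In the rigid case, labels follow the Bradley–Terry model with reward $b_i$ on all of block $i$. An opponent with dummy level $t$ guards block $i$ if $|t-b_i|<2\Gamma$.

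Each opponent guards at most one block. Run the learner on dummy labels, and then draw one response from its output. This run is independent of $(s,u)$. With probability at least $1-K/m-(N+1)/(mM)$, block $s$ is never guarded, and the needle is neither a first response nor the final draw.

Until one of these conditions fails, the true and dummy label distributions differ by at most $e^{-\Gamma}$ in each round. In the ordinary case this follows from (b) and (c). In the rigid case, every opponent has the same true and dummy level. The distributions then agree unless the first response is in block $s$. In that event both margins have the same sign and magnitude at least $\Gamma$.

Coupling the runs round by round and applying (a) proves (3). If $m\ge2K$ and $1\le N\le\min\{M,e^\Gamma\}/8$, its right side is at least $g/4$, which exceeds $1$ when $g\ge8$. ∎

### I.4 Proof of Lemma B.4

We use the theorem of Kiefer and Wolfowitz (1960), in the form of Lattimore and Szepesvári (2020, Theorem 21.1). For a $P$-dimensional space of real functions on a finite set, there is a distribution $\omega$, supported on at most $P(P+1)/2$ points, such that $\max\psi^2\le P\,\mathbb E_\omega\psi^2$ for every $\psi$ in the space.

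Apply it to the homogeneous polynomials of degree $p$ on $F$. Their dimension satisfies
$$P\le\binom{n+p-1}p\le\min\big\{n^p,\ (e(1+n/p))^p\big\}.$$
The case $P=0$ is trivial. Otherwise let $S$ be the support of $\omega$, so that $|S|\le P^2\le n^{2p}$. Taking $\psi=f^p$ gives $\max_F|f|\le P^{1/(2p)}\max_S|f|$, as required. ∎
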